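# Steering the Worm: The Complexity of Choosing Scales in Quasi Zigzag Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Zz-Gril invariant of time-varying data counts the features that persist over worms of a prescribed shape. We ask whether one can steer a worm up and down in scale so that it keeps $k$ features alive through an entire recording. The problem is NP-complete already for one loop, two scales and point clouds in the plane. We then determine how it depends on the largest Betti number $\beta$. Over a fixed finite field it takes time $2^{O(k\beta)}$, up to a polynomial factor, and the exponent is optimal under the Exponential Time Hypothesis. Over the rationals, worms of width zero can be steered in polynomial time for $\beta\le 3$, while $\beta=4$ is NP-complete. For positive width this threshold drops by one.

## 1 Introduction

A loop in a moving point cloud may be visible at a small scale in one frame and only at a large scale in another. Zigzag persistence [4] can follow the loop once a scale has been chosen for each frame. Tymochko, Munch and Khasawneh [15] tune these scales by hand and leave methods for choosing them to future work. Flammer and Hüper [9] and Dey and Samaga [7] avoid the choice by keeping all scales in one module, indexed by time and scale. They evaluate the generalized rank [14] of this module on regions of a prescribed shape: squares in [9], and worms in the Zz-Gril invariant of [7].

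Worms come from the Gril invariant of 2-parameter persistence [16]. They descend from left to right, because a thin interval of $\mathbb Z^2$ cannot rise diagonally. When the horizontal axis is time, there is no reason to prefer one slope, and a worm can rise and fall with the feature it follows. This raises a question.

> Given a recording, can one find a worm that bends freely in scale and keeps $k$ features alive from the first frame to the last?

We call this problem STEER. Let $\delta$ be the required width of the worm, and let $\beta$ be the largest dimension of a vector space in the module.

**Theorem 1.1.**

1. Over every finite field and over $\mathbb Q$, STEER is NP-complete. This holds for first homology of planar point clouds with two scales, $k=1$ and $\delta=0$.
2. Over $\mathbb F_q$, STEER is solvable in time $q^{O(k\beta)}$ times a polynomial. For fixed $q$, the Exponential Time Hypothesis excludes time $2^{o(k\beta)}$ times a polynomial.
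3. Over $\mathbb Q$, for fixed $\delta$ and a fixed bound on $\beta$, the complexity is as follows.

| Bound on $\beta$ | at most 2 | 3 | at least 4 |
|---|---|---|---|
| $\delta=0$ | polynomial | polynomial | NP-complete |
| $\delta\ge1$ | polynomial | NP-complete | NP-complete |

The case $\beta=3$, $\delta=0$ is the least expected. There a class can be carried to exponentially many different lines, and its survival seems to require hitting one of them exactly. We show that whenever there is enough freedom for this to be difficult, a detour makes the exact hit unnecessary.

The closest algorithms are those of Dey, Kim and Mémoli [6], Dey and Xin [8], and [7, 9]. They compute the generalized rank of a *given* subposet, whereas we search exponentially many subposets. Known obstructions concern other tasks, such as computing interleaving distances [2], finding minimal persistent cycles [5], and listing generalized persistence diagrams [13]. We know of no earlier complexity result for scale selection. We borrow the description of zigzags by linear relations (see [3, 4]), the switching of planar paths at common vertices (as in [11]), and the encoding of exact covers by products of primes (see [10]).

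## 2 Overview

The coefficient field $\mathbb F$ is finite or $\mathbb Q$. A *recording* is a sequence of $T\ge2$ point clouds, called *frames*, on one vertex set. Fix $L$ increasing thresholds. As in [7], let $K_{2t,y}$ be the Rips complex of frame $t$ at the $y$-th threshold, and put $K_{2t+1,y}=K_{2t,y}\cup K_{2t+2,y}$.

These complexes are indexed by the grid $\{0,\dots,2T-2\}\times\{1,\dots,L\}$. Its order is given by $(x,y)\le(x',y')$ if $y\le y'$ and either $x=x'$, or $x$ is even and $|x-x'|=1$. We call $x$ the *column* and $y$ the *level*. A *quasi zigzag persistence module* $M$ is a functor from this poset to finite-dimensional vector spaces, such as $H_1(K_{x,y};\mathbb F)$. Our algorithms receive $M$ as matrices.

Let $I$ be a connected subposet. A *section* over $I$ is a family of vectors $v_p\in M_p$ compatible with the structure maps. A *cosection* is a compatible family of functionals $\xi_p\in M_p^*$. The scalar $\xi_p(v_p)$ does not depend on $p$. Sections form the limit and cosections form the dual of the colimit, so the following is equivalent to the definition in [14].

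**Definition 2.1 (Generalized rank).** $\mathsf{rk}^M(I)$ is the rank of the pairing between sections and cosections over $I$.

Let $Z$ be a zigzag module with first space $V$ and last space $V'$. Its *relation* $\rho_Z\subseteq V\times V'$ is the subspace of pairs of end values of sections. For $X\subseteq V$, write $\rho_Z(X)$ for the set of vectors related to an element of $X$. Concatenating zigzags composes their relations. We write concatenations from left to right. The *rank* $r(Z)$ is the number of bars spanning all of $Z$, which is its generalized rank.

**Lemma 2.2.**

1. $r(Z)=\dim\rho_Z(V)-\dim\rho_Z(0)$. The values of cosections at $V'$ form the annihilator of $\rho_Z(0)$.
2. The rank of a zigzag is at most the rank of any part of it, and
$$r(Z_1Z_2Z_3)\ge r(Z_1Z_2)+r(Z_2Z_3)-r(Z_2).\tag{1}$$
In particular, if $Z_1$ and $Z_3$ meet at a space $W$, then
$$r(Z_1Z_3)\ge r(Z_1)+r(Z_3)-\dim W.\tag{2}$$

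*Proof.* Every finite zigzag module is a direct sum of interval modules [4]. For the first part, it suffices to consider an interval containing the last index. If it is full, then $\rho(0)=0$ and $\rho(V)=\mathbb F$. If it begins with $0\to\mathbb F$, both spaces are zero. If it begins with $0\leftarrow\mathbb F$, both are $\mathbb F$. Only in the third case must a cosection vanish.

For the second part, count bars. The bars spanning $Z_1Z_2$ and those spanning $Z_2Z_3$ are two subsets of the bars spanning $Z_2$. Their intersection consists of the full bars. ∎

## 3 Steered Worms

**Definition 3.1 (Schedule and steered worm).** A *schedule* assigns a level $f(x)$ to every column, with $f(x)\le f(x\pm1)$ for even $x$. If $\delta<f(x)\le L-\delta$ for all $x$, the *steered worm* of width $\delta$ around $f$ is
$$I_f^\delta=\{(x,y):|y-f(x)|\le\delta\}.$$

The restriction of $M$ to the graph of a schedule is a zigzag. We denote its relation by $\rho_f$. The zigzags of [15] correspond to schedules that give each union the larger of the two adjacent levels.

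**Definition 3.2 (Steered landscape).** STEER asks, given $M$, $k\ge1$ and $\delta\ge0$, whether $\mathsf{rk}^M(I_f^\delta)\ge k$ for some schedule $f$. We write $\Lambda^M(k)$ for the largest such $\delta$, and put $\Lambda^M(k)=-1$ if there is none.

As with the boundary caps of [6, 7], only the boundary of the worm matters.

**Proposition 3.3.** Sections over $I_f^\delta$ correspond to sections along $f-\delta$, and cosections correspond to cosections along $f+\delta$. Consequently,
$$\mathsf{rk}^M(I_f^\delta)=\dim\,(\varphi R+N)/N,$$
where $R$ is the image of $\rho_{f-\delta}$, $N=\rho_{f+\delta}(0)$, and $\varphi$ is the structure map from the bottom to the top of the worm's last column.

*Proof.* Extend a section along $f-\delta$ by pushing it up each column. A comparison between different columns has the form $(e,y)\le(o,y')$, with $e$ even and $o=e\pm1$. Both values are then images of the bottom value in column $e$, so they are compatible. The extension is clearly unique. The argument for cosections is dual. Evaluating the pairing in the last column and applying Lemma 2.2 gives the formula. ∎

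The formula can be evaluated by Gaussian elimination, so STEER lies in NP.

### 3.1 Stability

Call $M$ and $M'$ *$\epsilon$-interleaved in scale* if there are natural maps $M_{x,y}\to M'_{x,y+\epsilon}$ and $M'_{x,y}\to M_{x,y+\epsilon}$ whose composites are structure maps, wherever they are defined.

**Proposition 3.4.** For such modules, $|\Lambda^M(k)-\Lambda^{M'}(k)|\le\epsilon$ for all $k$.

*Proof.* The first map turns sections of $M$ along $f-\delta-\epsilon$ into sections of $M'$ along $f-\delta$. The second pulls cosections of $M$ along $f+\delta+\epsilon$ back to cosections of $M'$ along $f+\delta$. The pairing is preserved, so $\mathsf{rk}^{M'}(I_f^\delta)\ge\mathsf{rk}^M(I_f^{\delta+\epsilon})$. Now exchange $M$ and $M'$. ∎

## 4 Algorithm

We first turn schedules into paths in a planar acyclic digraph $\Gamma$. Direct the horizontal edges of the grid to the right. Direct the vertical edges upward in odd columns and downward in even columns. Each edge carries a structure map of $M$, in one direction or the other. Subdivide the edge by a vertex that carries the image of this map.

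Every half-edge now carries an injection or a surjection. In particular, a half-edge between vertices of equal dimension carries an isomorphism.

A directed path $\pi$ in $\Gamma$ gives a zigzag, with relation $\rho_\pi$ and rank $r(\pi)$. The path is *spanning* if it joins a grid point of the first column to one of the last. A schedule $f$ gives a spanning path with relation $\rho_f$: from $(x,f(x))$, step right and then move vertically to level $f(x+1)$. Every spanning path has this form after its initial vertical steps are removed. For $\delta=0$, STEER therefore asks for a spanning path of rank at least $k$.

**Lemma 4.1 (Nesting).** Cut two paths with the same ends at all their common vertices. Then the relations of corresponding pieces are comparable under inclusion.

*Proof.* Two distinct corresponding pieces are internally disjoint, and their ends are grid points. So one of them, $\pi$, crosses each gap between columns below the other, $\pi'$.

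Take a section along $\pi$. In each column, its values are images of its value at the lowest grid point of $\pi$ in that column. Push this value up to the grid points of $\pi'$ in the column. The resulting vectors are compatible along vertical edges. Along a horizontal edge of $\pi'$, they are the images of compatible vectors on the edge of $\pi$ below it. We obtain a section along $\pi'$ with the same end values, so $\rho_\pi\subseteq\rho_{\pi'}$. ∎

**Corollary 4.2.** If two paths have the same ends, and all their vertices have the same dimension, then they have the same relation.

*Proof.* The relations of the pieces are graphs of isomorphisms, and nested graphs of isomorphisms are equal. ∎

### 4.1 Sweeping through time

**Theorem 4.3.** Over $\mathbb F_q$, STEER is solvable in time $TL^2q^{4k\beta}\beta^{O(1)}$. Over $\mathbb Q$, it is solvable in polynomial time if $\beta\le2$.

*Proof.* Over $\mathbb F_q$, a state in column $x$ consists of a level $y$, vectors $v_1,\dots,v_k\in M_{x,y-\delta}$, and functionals $\xi_1,\dots,\xi_k\in M_{x,y+\delta}^*$ whose pairing matrix is the identity. Join states in consecutive columns if their levels are allowed in a schedule and their vectors and functionals are compatible. By Proposition 3.3, STEER is reachability in this layered graph. Each layer has at most $Lq^{2k\beta}$ states.

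Over $\mathbb Q$, use as states the triples $(y,R,N)$ of Proposition 3.3 that arise from initial parts of schedules. The next triple is determined by the current one and the next level. It remains to bound the number of triples.

The spaces $R$ and $N$ are images of the whole space and of zero under relations of paths. Consider such a path ending at a given vertex. If all its vertices have dimension two, the image is zero or everything. Otherwise, look at its last vertex of dimension at most one. There are at most two possible subspaces there. By Corollary 4.2, the relation of the rest of the path is determined by the next half-edge. So only $O(TL)$ subspaces occur at each vertex, and there are polynomially many triples. ∎

### 4.2 Betti number three

For $\beta=3$, the sweep can produce exponentially many subspaces. The zigzag $Z$ in the proof of Theorem 5.6 is an example. The following lemma is where the bound three enters.

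**Lemma 4.4 (Exchange).** Let $\beta\le3$, and let $a,b$ be vertices of dimension two. Suppose we are given two paths from $a$ to $b$ whose relations are different isomorphisms. Then we can find, in polynomial time, paths $h^+$ and $h^-$ from $a$ to $b$ with
$$\rho_{h^+}=\{(v,Av+w):v\in M_a,\ w\in n\},\qquad \rho_{h^-}=\{(v,A'v):v\in n'\},$$
where $A,A'$ are isomorphisms and $n\subset M_b$, $n'\subset M_a$ are lines.

*Proof.* Cut the paths as in Lemma 4.1 into $\pi=\pi_1\cdots\pi_s$ and $\gamma=\gamma_1\cdots\gamma_s$. Let $\tau_i$ be whichever of $\pi_i,\gamma_i$ has the larger relation. Put
$$P_i=\pi_1\cdots\pi_i\,\tau_{i+1}\cdots\tau_s,\qquad Q_i=\gamma_1\cdots\gamma_i\,\tau_{i+1}\cdots\tau_s.$$
Then $\rho_{P_i}\supseteq\rho_\pi$ and $\rho_{Q_i}\supseteq\rho_\gamma$. Both inclusions are equalities for $i=s$. They cannot both be equalities for $i=0$, because $P_0=Q_0$. Take the largest $i$ for which one of them is strict.

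By symmetry, assume $\tau_{i+1}=\gamma_{i+1}$. Then $Q_i=Q_{i+1}$ has rank two, and the strict inclusion is $\rho_{P_i}\supsetneq\rho_\pi$. The path $P_i$ consists of a part of $\pi$ followed by a part of $Q_i$. Both parts have rank at least two, so (2) gives
$$r(P_i)\ge2+2-3=1.$$
A relation strictly containing the graph of an isomorphism is that graph plus $0\times n$, for a nonzero subspace $n$. Since the rank is positive, $n$ is a line. Take $h^+=P_i$.

Repeating the argument with the smaller relations gives a path of positive rank whose relation lies strictly inside the graph of an isomorphism. This is $h^-$. ∎

Call a vertex *narrow* if its dimension is at most two. A *link* is a nontrivial path with these properties:

- its interior vertices have dimension three;
- it starts at a narrow vertex or a grid point of the first column;
- it ends at a narrow vertex or a grid point of the last column.

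By Corollary 4.2, the relation of a link is determined by its first and last half-edges. For each such pair we keep one link, found by graph search, and from now on we use only these. Cutting at narrow vertices shows that every spanning path has the same relation as a concatenation of links.

Let $G$ be the acyclic multigraph whose vertices are those of dimension two and whose arcs are the links of rank two between them. The relation of a $G$-path is an isomorphism, which we denote by the same letter as the path. Whenever $b$ is reachable from $a$ in $G$, fix a *reference path* $\pi(a,b)$ in $G$. Call a $G$-path *$c$-simple* if it is a concatenation of at most $c$ reference paths and single arcs. For fixed $c$ there are polynomially many such paths.

**Lemma 4.5.** If the $G$-paths from $a$ to $b$ carry a given line to at least two different lines, then so do the 3-simple ones. The same holds for pulling back a given line, and for inducing at least two different isomorphisms.

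*Proof.* Suppose $\gamma=e_1\cdots e_s$, with vertices $a=a_0,\dots,a_s=b$, differs from $\pi(a,b)$ on the line. The paths $\pi(a,a_i)e_{i+1}\cdots e_s$ interpolate between $\gamma$ and $\pi(a,b)$. So for some $i$, the paths $\pi(a,a_i)e_{i+1}$ and $\pi(a,a_{i+1})$ differ on the line. Append $\pi(a_{i+1},b)$ to both. The same proof works for isomorphisms. Reversing all paths gives the statement about pulling back. ∎

Let $\lambda,\lambda'$ be links of rank one, where $\lambda$ ends at $u$ and $\lambda'$ starts at $w$. A path $\gamma$ from $u$ to $w$ *connects* them if $r(\lambda\gamma\lambda')=1$. The next proposition does not decide whether a connecting $G$-path exists. It may return a path outside $G$ instead.

**Proposition 4.6.** Let $u,w$ have dimension two. In polynomial time we can list paths of $\Gamma$ such that, if some $G$-path connects $\lambda$ to $\lambda'$, then a listed path does.

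*Proof.* For each pair $a,b$ joined by $G$-paths with different isomorphisms, compute $h^+_{ab}$ and $h^-_{ab}$ using Lemmas 4.5 and 4.4. List all 5-simple paths from $u$ to $w$. Also list all paths $\alpha h^\pm_{ab}\omega$ from $u$ to $w$ with $\alpha,\omega$ 3-simple.

A pair of subspaces $N\subset R$ of a plane with $\dim R/N=1$ has one of two *types*: it is $(0,\ell)$ or $(\ell,\text{plane})$, for a line $\ell$. The link $\lambda$ gives such a pair in $M_u$, namely $\rho_\lambda(0)$ and the image of $\rho_\lambda$. Call its line $\ell$. The reversed link $\lambda'$ gives such a pair in $M_w$. Call its line $\ell'$.

For a subspace $X\subseteq M_w$, the quotient $\rho_{\lambda'}(X)/\rho_{\lambda'}(0)$ is isomorphic to $X\cap\ell'$ if $\lambda'$ has the first type. It is isomorphic to $(X+\ell')/\ell'$ if $\lambda'$ has the second. Lemma 2.2 now gives a criterion.

> $(*)$ Suppose a path carries the pair of $\lambda$ to a pair with line $\ell^*$. If this pair has the type of $\lambda'$, the path connects exactly when $\ell^*=\ell'$. If it has the other type, the path connects exactly when $\ell^*\ne\ell'$.

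Note that $G$-paths preserve types. Let $\gamma$ be a connecting $G$-path.

*The types of $\lambda$ and $\lambda'$ differ.* If $\pi(u,w)$ does not connect, then it differs from $\gamma$ on $\ell$. By Lemma 4.5, some 3-simple path carries $\ell$ to a line other than $\ell'$. This path connects.

*The types agree.* Then $\gamma(\ell)=\ell'$. Let $a$ be the first vertex of $\gamma$ in $G$ such that the $G$-paths from $u$ to $a$ carry $\ell$ to at least two lines. If there is none, $\pi(u,w)$ connects. Otherwise, the part of $\gamma$ up to $a$ can be replaced by a reference path and one arc, without changing the image of $\ell$.

Let $b$ be the first vertex of $\gamma$ after $a$ such that the $G$-paths from $a$ to $b$ induce at least two isomorphisms. If there is none, finishing with $\pi(a,w)$ gives a connecting 3-simple path. Otherwise, the part from $a$ to $b$ can also be replaced by a reference path and one arc.

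If all $G$-paths from $b$ to $w$ pull $\ell'$ back to the same line, finishing with $\pi(b,w)$ gives a connecting 5-simple path.

In the remaining case, Lemma 4.5 gives freedom at both ends. We can choose a 3-simple $\alpha$ from $u$ to $a$ so that $\alpha(\ell)$ avoids any one prescribed line. We can likewise choose a 3-simple $\omega$ from $b$ to $w$ so that $\omega^{-1}(\ell')$ avoids any one prescribed line. We use an exchange path to change the type.

- For the first type, choose $\alpha(\ell)\ne A^{-1}(n)$ and $\omega^{-1}(\ell')\ne n$. The path $h^+_{ab}$ carries $(0,\alpha(\ell))$ to $(n,M_b)$.
- For the second type, choose $\alpha(\ell)\ne n'$ and $\omega^{-1}(\ell')\ne A'(n')$. The path $h^-_{ab}$ carries $(\alpha(\ell),M_a)$ to $(0,A'(n'))$.

In both cases, the pair arriving at $w$ has the other type and a line different from $\ell'$. By $(*)$, the path connects. ∎

**Theorem 4.7.** For $\beta\le3$ and $\delta=0$, STEER is solvable in polynomial time.

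*Proof.* A spanning path has rank three exactly when all its vertices have dimension three. By Lemma 2.2, it has rank at least two exactly when all its links do, since links meet at narrow vertices. Both conditions are reachability questions. So assume that no spanning path has rank at least two.

Form a digraph on the links of rank one. Draw an arc $\lambda\to\lambda'$ if they are connected by the trivial path or by a path listed in Proposition 4.6. Call $\lambda$ *initial* if a possibly empty chain of links of rank at least two leads to it from a grid point of the first column. Define *final* links symmetrically. Accept if a final link is reachable from an initial one.

Suppose a spanning path has rank one. Then it contains links of rank one, the first of which is initial and the last of which is final. Consecutive ones are connected by trivial paths or $G$-paths. By Proposition 4.6, we accept.

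Conversely, suppose we accept by a chain $\lambda_1\to\dots\to\lambda_s$ with connecting paths $\gamma_i$. Repeated use of (1), with $Z_2=\lambda_i$, shows that $\lambda_1\gamma_1\lambda_2\cdots\lambda_s$ has rank one. By (2), attaching the chains at its two ends keeps the rank positive. ∎

### 4.3 Time Complexity

The graph $\Gamma$ has $O(TL)$ vertices, so there are $O((TL)^2)$ links, reference paths and exchange paths. Every path listed in Proposition 4.6 consists of at most seven of these. Each subspace used in Section 4 is a projection of the solution space of one linear system of polynomial size. Its reduced echelon form therefore has polynomial bit size over $\mathbb Q$. This proves the polynomial bounds in the bit model. We have not tried to reduce the degree, which is large for Theorem 4.7.

## 5 Hardness

### 5.1 Setup

We use the thresholds $1.5$ and $2.9$. In each frame, a vertex either sits at a point of $\mathbb Z^2$ or is *parked* at distance more than three from all others. Parked vertices do not affect $H_1$. No distance equals a threshold, so coincident vertices can be separated by a small perturbation.

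Two lattice points are adjacent at level $y\in\{1,2\}$ exactly when their $\ell_\infty$-distance is at most $y$. Pairwise intersecting axis-parallel squares have a common point. So the Rips complex is the nerve of the closed squares of side $y$ centered at the points.

For a finite family of closed convex sets, the nerve and the union have isomorphic homology, naturally under adding and enlarging sets [1]. By Alexander duality, a class in $H_1$ is then a function on the components of the complement that vanishes on the unbounded one. The values of this function are the winding numbers of the class.

Parking one point in the middle of a straight wall of lattice points opens a *door* at level one. At level two, the squares of its two neighbors cover the gap and the union is unchanged.

In all our recordings, the complexes of consecutive frames are nested at each level. The vertical maps on $H_1$ are isomorphisms except in frames with doors. The relation of a schedule therefore depends only on its levels in those frames, and these levels can be chosen independently.

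### 5.2 One loop and two scales

**Theorem 5.1.** STEER is NP-hard for $H_1$ of planar recordings with $L=2$, $k=1$ and $\delta=0$.

*Proof.* Take a 3-CNF formula with $m$ clauses. A *conflict* is a pair of occurrences of complementary literals. We may assume that there are $c\ge1$ conflicts. Build the rooms
$$R_0=[0,4c]\times[0,4],\qquad R_j=[4c+4j-4,\,4c+4j]\times[0,4],\qquad Q_i=[4i-4,4i]\times[4,8],$$
for $1\le j\le m$ and $1\le i\le c$. Let $W$ be the set of lattice points on their walls.

Assign the midpoints of the bottom and top walls of $Q_i$ to the two occurrences in the $i$-th conflict, one each. For an occurrence $o$ in clause $j$, obtain $W_o$ from $W$ by parking the points assigned to $o$ and the midpoint of the wall between $R_{j-1}$ and $R_j$. Let $W^j$ be $W$ together with all lattice points in the rooms other than $R_j$. The recording is
$$W^0,\ W,\ W_1,\ W,\ W_2,\ \dots,\ W_{3m},\ W,\ W^m.$$

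Here $H_1(W)$ is the space of functions $z$ on the rooms, extended by zero outside. The map to $H_1(W^j)=\mathbb F$ is $z\mapsto z(R_j)$. At level one, $H_1(W_o)$ is the subspace of functions that agree across the doors of $W_o$.

Let $O$ be the set of occurrences whose frames are visited at level one, and call their doors open. The relation of the schedule is
$$\{(z(R_0),z(R_m)):z\text{ agrees across all open doors}\}.$$
It has rank one exactly when open doors connect $R_0$ to $R_m$ but not to the outside. This happens exactly when $O$ meets every clause and contains no conflict. Such a set $O$ exists if and only if the formula is satisfiable. ∎

If parked points are deleted, consecutive point sets in this recording are nested. The theorem therefore also holds for the construction of [9, 15], which takes Rips complexes of unions of point clouds. It holds for the restricted schedules of [15] as well.

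**Corollary 5.2.** For planar recordings and every fixed $\delta$, it is NP-hard to distinguish $\Lambda^M(1)\ge\delta$ from $\Lambda^M(1)=-1$. For every $\epsilon>0$, it is NP-hard to approximate the length of the longest bar, maximized over schedules, within a factor $T^{1-\epsilon}$.

*Proof.* For the first claim, use $2\delta+1$ thresholds in $[1.5,2)$ and as many in $[2.9,3)$. This repeats each level $2\delta+1$ times.

For the second, concatenate $n$ copies of the recording, reversing every other copy. The copies meet at one-dimensional spaces. If the formula is satisfiable, (2) gives a full bar. Otherwise no bar spans a whole copy. Take $n$ to be a sufficiently large power of the length of one copy. ∎

### 5.3 Building recordings from matrices

A *gated zigzag* is a sequence of coordinate spaces $\mathbb F^{n}$. Consecutive spaces are joined by an integer matrix, in either direction, or by a *gate*. A gate joins two copies of the same space and specifies a coordinate subspace $S$. A *setting* declares each gate *active* or *inactive*. An active gate contributes the identity restricted to $S$. An inactive gate contributes the identity.

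**Proposition 5.3.** Every gated zigzag with spaces of dimension at most $\beta$ is realized by a planar recording with two scales and $\dim H_1\le\beta$, in the sense that the relations of the schedules are exactly those of the settings. The recording can be built in polynomial time when the matrix entries are written in unary.

*Proof.* Fix a large integer $H$. Represent $\mathbb F^n$ by a *plate*: the lattice points of $[0,8n]\times[0,H]$ outside the open squares $(8i-4,8i)\times(0,4)$, for $1\le i\le n$. At both levels, the boundaries of these holes form a basis of $H_1$.

For a gate, insert one frame between two copies of the plate. In it, park the point $(8i-2,0)$ for each coordinate $i$ that vanishes on $S$. At level one, these holes open to the outside, so $H_1=S$. At level two, nothing changes.

For a matrix $A:\mathbb F^n\to\mathbb F^{n'}$, use disjoint vertex sets for the two plates. Choose a closed walk $\omega_i$ in the target plate, with unit steps and based at the origin, that winds $A_{ji}$ times around hole $j$. Extend it by staying at the origin before it starts and after it ends. The lengths of these walks are polynomial and independent of $H$. We take $H$ to be at least six more than twice the largest length. Now use four frames.

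1. The source plate.
2. Only the boundaries of the rectangles $[8i-4,8i]\times[0,H]$, which form $n$ disjoint rings.
3. The target plate, with the ring vertices moved onto it. The vertex $(8i,y)$ moves to $\omega_i(\lfloor y/2\rfloor-1)$. All other ring vertices move to the origin.
4. The target plate alone.

Frame 2 includes into frame 1, inducing the identity of $\mathbb F^n$. Frame 4 includes into frame 3 with the same union of squares, inducing the identity of $\mathbb F^{n'}$.

Ring vertices at $\ell_\infty$-distance at most two in frame 2 are at $\ell_\infty$-distance at most one in frame 3. So the complex of frame 2 is a subcomplex of that of frame 3 at both levels. The $i$-th ring traces $\omega_i$, so this inclusion induces $A$. For a backward matrix, reverse the four frames. ∎

Points move far between frames in this construction. It relies on the vertex correspondences that are part of the model of [7].

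### 5.4 Finite fields

**Lemma 5.4 (Choice).** Let $V=\mathbb F^d$. For $1\le j\le m$, let $A_j$ be the restriction of $U_j$ to $\ker G_j$, where $U_j,G_j$ are integer $d\times d$ matrices. There is a gated zigzag from $V$ to $V$, with spaces of dimension at most $4d$, in which every setting gives some $A_j$ or has rank zero, and every $A_j$ occurs.

*Proof.* Start with $V\to V^2$, $v\mapsto(v,0)$. End with $V^2\leftarrow V$, $w\mapsto(0,w)$. In between, place one block for each $j$:
$$V^2\xleftarrow{(v_1+v_2,\ w)}V^4\ \text{(two gates)}\ V^4\xrightarrow{(v_1,\ w+U_jv_2+u,\ G_jv_2)}V^3\xleftarrow{(v,w,0)}V^2.$$
The coordinates on $V^4$ are $(v_1,v_2,u,w)$. The two gates specify $v_1=u=0$ and $v_2=u=0$. The block behaves as follows.

- If only the second gate is active, it is the identity.
- If only the first is active, it sends $(v,w)$ to $(0,w+A_jv)$.
- If both are active, it is the identity restricted to $0\oplus V$.
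- If neither is active, it relates zero to every $(0,u)$.

Every block contains the identity of $0\oplus V$. So if some block has no active gate, then $\rho(0)=V$ and the rank is zero. Otherwise, consider the first block whose first gate is active. If there is none, or if its second gate is active too, the whole relation is $\{(0,0)\}$. In the remaining case it is $A_j$, where $j$ is the index of this block. ∎

The Exponential Time Hypothesis (ETH) [12] implies that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$.

**Theorem 5.5.** Under ETH, STEER over a fixed finite field cannot be solved in time $2^{o(k\beta)}$ times a polynomial. This holds for planar recordings with two scales and $\delta=0$, both when $k=1$ and when $k=\Theta(\beta)$.

*Proof.* Take a 3-CNF formula on $n$ variables, and let $1\le k\le\sqrt n$. Arrange the variables in a matrix $(X_{ij})$ with $d=\lceil n/k\rceil$ rows and $k$ columns. Work in $\mathbb F^k\oplus\mathbb F^d\oplus\mathbb F^3$, with coordinates $(z,u,s)$, and start from the inclusion of $\mathbb F^k$. Each choice below is implemented by Lemma 5.4.

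For each $i,j$, choose whether to add $z_j$ to $u_i$. This produces the subspace $\{(z,Xz,0)\}$ for an arbitrary $0/1$ matrix $X$.

Next, treat the clauses in turn. Suppose the $t$-th literal of a clause says $X_{i_tj_t}=\epsilon_t$. For each $t$ and each $j\ne j_t$, choose whether to add $z_j$ to $s_t$. Then choose one $t\in\{1,2,3\}$, restrict to the hyperplane $u_{i_t}=s_t+\epsilon_tz_{j_t}$, and reset $s$ to zero.

All these maps preserve $z$. So the rank stays $k$ exactly when each chosen equation holds identically in $z$. This can be arranged exactly when $X$ satisfies every clause. The spaces have dimension at most $4(k+d+3)$, so $k\beta=O(n)$. Apply Proposition 5.3, with $k=1$ or $k=\lfloor\sqrt n\rfloor$. ∎

### 5.5 Rational coefficients

**Theorem 5.6.** Over $\mathbb Q$, STEER with $k=1$ is NP-hard for $\beta\le4$ and $\delta=0$, even for planar recordings with two scales. For each fixed $\delta\ge1$, it is NP-hard for modules with $\beta\le3$.

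*Proof.* Exact Cover by 3-Sets asks whether a given family of 3-element subsets of $\{1,\dots,n\}$ contains a partition of that set. It is NP-complete [10]. Let $p_1,\dots,p_n$ be the first $n$ primes. For each set $S$ in the family, put $a_S=\prod_{i\in S}p_i$. These numbers are polynomially bounded in $n$.

*Width zero.* Start with $\mathbb Q\to\mathbb Q^2$, $z\mapsto(z,z)$, and multiply the first coordinate successively by $p_1,\dots,p_n$. For each $S$, append the block
$$\mathbb Q^2\xleftarrow{(z,\ v_1+v_2)}\mathbb Q^4\ \text{(two gates)}\ \mathbb Q^4\xrightarrow{(z+u,\ v_1+a_Sv_2)}\mathbb Q^2.$$
The coordinates on $\mathbb Q^4$ are $(z,v_1,v_2,u)$. The gates specify $v_1=u=0$ and $v_2=u=0$. End with $\mathbb Q^2\leftarrow\mathbb Q$, $z\mapsto(z,z)$.

A block with no active gate has rank zero, since $a_S\ne1$ gives $\rho(0)=\mathbb Q^2$. A block with exactly one active gate multiplies the second coordinate by $a_S$ or by $1$, depending on the gate. A block with two active gates forces the second coordinate to vanish, which kills the line being carried.

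So some setting has rank one exactly when a subfamily satisfies $\prod a_S=p_1\cdots p_n$. This says that the subfamily is an exact cover. Now apply Proposition 5.3.

*Positive width.* We split the construction between the two boundaries of the worm. Let $Z$ be the gated zigzag above with $u$ deleted. Let $Z'$ be the one that keeps only the coordinates $z$ and $u$. Their spaces have dimension at most three.

Insert identity arrows so that the arrows alternate and each gate sits in an even column. Define a module with $L=2\delta+2$ levels:

- level $1$ is $Z$ with all gates active;
- levels $2,\dots,2\delta$ are $Z$ with all gates inactive;
- level $2\delta+1$ is $Z'$ with all gates active;
- level $2\delta+2$ is $Z'$ with all gates inactive.

The map from level $2\delta$ to level $2\delta+1$ keeps $z$ and sets $u=0$. It commutes with all horizontal arrows. The other vertical maps are inclusions.

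A schedule for a worm of width $\delta$ takes only the values $\delta+1$ and $\delta+2$. So the lower and upper boundaries of the worm read $Z$ and $Z'$ with the same setting, and every setting occurs.

Apply Proposition 3.3. If some block has no active gate, then $N=\mathbb Q$ and the rank is zero. Otherwise $N=0$, and the rank is $\dim R$. As before, this equals one exactly when every block has one active gate and the chosen sets form an exact cover. ∎

Theorems 4.3, 4.7, 5.1, 5.5 and 5.6, together with membership in NP, prove Theorem 1.1.

## 6 Conclusion

Fixing the shape of the worm makes Zz-Gril computable in polynomial time. Once the shape is free, finding a schedule that keeps even one planar loop alive is NP-complete, and neither the best width nor the longest lifetime can be usefully approximated unless P = NP. The difficulty is governed by the Betti numbers and by the coefficient field. Over $\mathbb F_2$, recordings with bounded Betti numbers can be steered exactly in time linear in their length. Over $\mathbb Q$, four simultaneous loops suffice for hardness at width zero, and three do not.

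Our examples with four loops use points that jump between frames. We do not know whether hardness at bounded Betti number persists for slow motions in the plane.
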